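# The Memory Cost of Indefinite Kernels in Regression for Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, the best squared error of one-pass kernel regression from $N$ independent observations with memory $S\le N$, in the worst case over kernels that need be neither symmetric nor positive semi-definite. We assume bounded outputs, the kernel condition, a source condition of order $0<\beta\le2$ and a capacity condition of order $0<\alpha\le1$, with $2\beta+\alpha\ge1$. The minimax error is then $N^{-2\beta/(2\beta+\alpha)}+S^{-2\min\{\beta,1\}/\alpha}+(NS)^{-\beta}$. For positive semi-definite kernels the last term is absent. In this range, indefinite kernels therefore need polynomially more memory to reach the optimal rate exactly when $\alpha+\beta<1$. For integral operators of rank two and $\beta=1/2$, the memory needed rises from polylogarithmic to nearly linear in $N$. The lower bound holds for every one-pass learner, even one that knows the kernel. The upper bound is attained by a coefficient regularization scheme that samples its centers by leverage scores without using positivity.**

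***Index Terms*—learning theory, indefinite kernels, coefficient regularization, streaming data, memory lower bounds, minimax rates**

## I. Introduction

Data that arrive as a stream are read once, and usually only a small part of them can be kept. This is a difficulty for kernel methods, whose estimators are expansions centered at the data points. For positive semi-definite (PSD) kernels, ridge leverage scores select a small set of centers that loses almost no accuracy [1]–[3]. Many similarity measures, however, are indefinite or not even symmetric. This paper determines what such kernels cost on a stream.

We first recall the learning problem. Let $X$ be a compact metric space and let $\rho$ be an unknown Borel probability measure on $X\times\mathbb R$ with marginal $\rho_X$. Observations $(x_i,y_i)$, $1\le i\le N$, are drawn independently from $\rho$, and the goal is to estimate $f_\rho(x)=\mathbf E(y|x)$. Given any continuous kernel $K:X\times X\to\mathbb R$, coefficient regularization [4], [5] minimizes

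$$\frac1N\sum_{i=1}^N\big(f_w(x_i)-y_i\big)^2+\lambda^2N\sum_{i=1}^Nw_i^2,\qquad f_w=\sum_{i=1}^Nw_iK(\cdot,x_i).$$

Pan and Sun [6] applied this method to growing blocks of a stream and averaged the local estimators. Their best rate is $N^{-2\beta/(2\beta+3)}$, and they attribute its distance from the minimax rate $N^{-2\beta/(2\beta+1)}$ to the generality of the kernel and to the coefficient penalty. For suitable ranges of the parameters, minimax rates are known for batch and distributed coefficient regularization [7], [8]. All these estimators keep every input as a center. Subsampled centers were studied in [9]. The recent Nyström method of [10] approximates an indefinite matrix once its columns have been chosen.

Memory has been studied mainly in other models. The memory needed for optimal rates over a known smoothness class was found, up to logarithmic factors, in [11], [12]. Lower bounds for linear and sparse prediction appear in [13], [14]. We know of no earlier result that separates indefinite from PSD kernels by memory.

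The separation proved here has a simple source. For a PSD kernel, the value $K(x,x)$ tells the learner whether a new input $x$ is explained by the stored ones. An indefinite kernel may vanish on the diagonal, and then an important input can be recognized only together with a partner. A learner with memory $S$ sees about $NS$ pairs, which suggests that it resolves singular values only down to $(NS)^{-1/2}$.

We prove that no use of the memory does better in the worst case, by a reduction from the needle problem [15]. We also construct a learner that reaches this resolution for every kernel satisfying the kernel condition, provided that the effective dimension fits in memory.

## II. Assumptions and main results

We write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$ and for operator norms, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the order of self-adjoint operators. The constants in the assumptions are normalized to one.

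**Assumption II.1.** *$|y|\le1$ almost surely.*

Put $K_u=K(\cdot,u)$. The operator $L_Kg=\int K_u\,g(u)\,d\rho_X(u)$ has a singular value decomposition $L_K=\sum_l\sigma_l\varphi_l\otimes\psi_l$, with $\sigma_l>0$ and continuous orthonormal systems $(\varphi_l)$ and $(\psi_l)$. Let

$$H=L_KL_K^*=\int K_u\otimes K_u\,d\rho_X(u).$$

The next assumption is the *kernel condition* of [5].

**Assumption II.2.** *$\sum_l\sigma_l\varphi_l^2(x)\le1$ and $\sum_l\sigma_l\psi_l^2(x)\le1$ for all $x\in X$.*

**Assumption II.3.** *$f_\rho=\sum_l\sigma_l^\beta g_l\varphi_l$ with $\sum_lg_l^2\le1$ and $0<\beta\le2$.*

**Assumption II.4.** *For some $0<\alpha\le1$ and all $\lambda>0$,*

$$\mathcal N(\lambda):=\sum_l\frac{\sigma_l}{\sigma_l+\lambda}\le\lambda^{-\alpha}.$$

The first three assumptions are those of [6]. They give $\sum_l\sigma_l\le1$, so they imply the fourth with $\alpha=1$.

A *learner with memory $S$* reads the observations once, in order. Between two observations its state consists of at most $S$ past inputs and $S$ bits. The next state is any measurable function of the present state, the new observation, the time and fresh random numbers. The final state determines the estimator $F$. Define

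$$\mathcal R(N,S)=\sup_{(X,K)}\ \inf_{\text{learners}}\ \sup_\rho\ \mathbf E\|F-f_\rho\|^2,$$

where $\rho$ ranges over the distributions satisfying Assumptions II.1–II.4. Thus the learner may know $K,N,\alpha,\beta$, but not $\rho_X$. Define $\mathcal R_+(N,S)$ in the same way, with $K$ restricted to symmetric PSD kernels.

For $N\ge3$ we write $A\approx B$ if both $A/B$ and $B/A$ are at most $c(\log N)^c$, where $c$ depends only on $\alpha$ and $\beta$.

**Theorem II.1.** *Under Assumptions II.1–II.4, suppose that $2\beta+\alpha\ge1$ and $1\le S\le N$. Then*

$$\mathcal R(N,S)\approx N^{-\frac{2\beta}{2\beta+\alpha}}+S^{-\frac{2\min\{\beta,1\}}{\alpha}}+(NS)^{-\beta},$$

$$\mathcal R_+(N,S)\approx N^{-\frac{2\beta}{2\beta+\alpha}}+S^{-\frac{2\min\{\beta,1\}}{\alpha}}.$$

*The lower bound for $\mathcal R$ holds already for symmetric kernels. The upper bounds are attained by learners that evaluate $K$ only at inputs from the stream.*

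The upper bound rests on the following result, which uses no outputs.

**Theorem II.2.** *Under Assumption II.2, let the integers $1\le m\le n\le N$ and the number $\lambda>0$ satisfy*

$$n\lambda\ge1,\qquad \mathcal N(\lambda)\le m,\qquad nm\lambda^2\ge1.\tag{1}$$

*One pass over $O(n\log^5N)$ independent inputs, with memory $O(m\log^2N)$, yields $O(m\log N)$ inputs $u_j$ and weights $\omega_j>0$ such that, with probability $1-O(N^{-3})$,*

$$\tfrac34(H+\lambda^2I)\preceq\sum_j\omega_jK_{u_j}\otimes K_{u_j}+\lambda^2I\preceq\tfrac54(H+\lambda^2I).$$

*For PSD kernels the last condition in (1) can be dropped.*

The gap between the two kinds of kernels is especially wide at low rank.

**Theorem II.3.** *Let $\beta=\frac12$, keep Assumptions II.1–II.3, and replace Assumption II.4 by $\operatorname{rank}L_K\le2$. There is an absolute constant $c$ such that, for $c\log^3N\le S\le N$,*

$$\mathcal R_+(N,S)\le cN^{-1}\log^6N,\qquad \mathcal R(N,S)\approx(NS)^{-1/2}.$$

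Theorem II.2 is proved in Section III, and the other two theorems in Section VI. We add four remarks, in which logarithmic factors are ignored.

1) In the range of Theorem II.1, the least memory that gives the rate $N^{-2\beta/(2\beta+\alpha)}$ is $N^{\theta/(2\beta+\alpha)}$. For PSD kernels $\theta=\max\{\alpha,\alpha\beta\}$, and for general kernels
$$\theta=\max\{\alpha,\ \alpha\beta,\ 2-2\beta-\alpha\}.$$
The two differ exactly when $\alpha+\beta<1$. For $\beta=\frac12$ and $\alpha=\frac14$, the memories are $N^{1/5}$ and $N^{3/5}$.

2) Under the assumptions of [6] alone, the minimax rate $N^{-2\beta/(2\beta+1)}$ is attained for all $0<\beta\le2$, even if the observations arrive one at a time. Memory $N^{\max\{1,\beta\}/(2\beta+1)}$ is necessary and sufficient.

3) The second term stops improving at $\beta=1$, for every learner and even for PSD kernels. For $\beta>1$ the memory must therefore exceed the effective dimension $N^{\alpha/(2\beta+\alpha)}$. This does not happen with a known basis [11]. Here the singular functions depend on $\rho_X$, and describing them takes memory too.

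4) The lower bounds are worst-case statements, and their kernels depend on $N$ and $S$. The marginals used for the term $(NS)^{-\beta}$ are supported on unknown proper subsets of $X$. Working space inside a single update is not counted. The case $2\beta+\alpha<1$ is not treated. The PSD upper bound for $\beta\le1$ uses standard leverage sampling and is included for comparison.

## III. Sampling centers from the stream

Throughout the proofs $N$ is large, since bounded $N$ affects only the constants. Let $1\le m\le n\le N$ and $\Gamma=\lceil c_0\log N\rceil$, where $c_0$ is a large absolute constant. We write $\nu(h)=\int h\,d\nu$, and $\lesssim$ hides a constant depending at most on $\alpha$ and $\beta$.

Put $a(x)=(\sqrt{\sigma_l}\varphi_l(x))_l$ and $b(u)=(\sqrt{\sigma_l}\psi_l(u))_l$. These vectors lie in the unit ball of $\ell^2$, and

$$K(x,u)=\langle a(x),b(u)\rangle\tag{2}$$

for almost every pair $(x,u)$. For a general kernel we evaluate $K$ only at inputs from two different positions of the stream, so we may assume that (2) holds everywhere. For a PSD kernel we also use the diagonal. In that case $a=b$, and (2) holds on the support of $\rho_X$ by Mercer's theorem.

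For a bounded map $v$ from $X$ to a separable Hilbert space and $\gamma>0$, define

$$G_v=\rho_X(v\otimes v),\qquad \tau_{v,\gamma}(u)=\langle v(u),(G_v+\gamma I)^{-1}v(u)\rangle .$$

A measure $\nu$ is a *$\gamma$-sketch* of $v$ if

$$\tfrac34(G_v+\gamma I)\preceq\nu(v\otimes v)+\gamma I\preceq\tfrac54(G_v+\gamma I).$$

The zero measure is a $\gamma$-sketch when $\gamma\ge3\|G_v\|$.

For $v(u)=K_u$ and $\gamma=\lambda^2$, the function $\tau_{v,\gamma}$ is the leverage function of [16],

$$\ell_\lambda(u)=\sum_l\frac{\sigma_l^2}{\sigma_l^2+\lambda^2}\psi_l^2(u).$$

Termwise comparison gives

$$\ell_\lambda\le\min\{\lambda^{-1},2\tau_{b,\lambda}\},\qquad\rho_X(\ell_\lambda)\le2\mathcal N(\lambda),\qquad\ell_{\lambda/2}\le4\ell_\lambda.\tag{3}$$

We now describe the sampler. A *score* is a nonnegative function $s(u,\mathbf x)$ of an input $u$ and a block $\mathbf x\in X^m$ that can be computed from the memory. Set

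$$\pi(u,\mathbf x)=\min\Big\{1,\frac{m+s(u,\mathbf x)}n\Big\},\qquad\bar\pi(u)=\mathbf E_{\mathbf x}\pi(u,\mathbf x),$$

where $\mathbf x\sim\rho_X^m$. Then

$$n\bar\pi(u)\ge\max\big\{m,\ \mathbf E_{\mathbf x}\min\{n,s(u,\mathbf x)\}\big\}.\tag{4}$$

Let $T=\lceil\Gamma n/m\rceil$. An *attempt* has three steps, all using fresh inputs.

1. Construct the score.
2. Repeat $T$ times: store a block $\mathbf x$, keep each of the next $m$ inputs $u$ with probability $\pi(u,\mathbf x)$, and erase the block.
3. Repeat $T$ times: store a block $\mathbf x$, increase the counter $M_j$ of each kept input $u_j$ by one with probability $\pi(u_j,\mathbf x)$, and erase the block. The counters start at zero.

The attempt returns

$$\nu=\sum_j\omega_j\delta_{u_j},\qquad\omega_j=\frac1{m(M_j+1)}.$$

It is abandoned as soon as more than $48\Gamma m$ inputs are kept. A *call* of the sampler makes up to $\Gamma$ independent attempts and returns the first completed result, or zero if there is none. In particular $\nu(X)\le48\Gamma$. Step 3 estimates the unknown probability $\bar\pi(u_j)$ by repeating the experiment, an idea also used in [17].

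**Lemma III.1.** *Suppose that $\mathbf E\min\{n,s(u,\mathbf x)\}\le11m$, where the expectation is over the score, the block and $u\sim\rho_X$. Then a call returns $\nu$ with $\mathbf E\nu\le2\rho_X$. If, moreover, $v$ and $\gamma$ are fixed and $\tau_{v,\gamma}\le500n\bar\pi$ for every realization of the score, then $\nu$ is a $\gamma$-sketch of $v$ with probability at least $1-N^{-4}$.*

*Proof:* An attempt keeps $Tm\,\mathbf E\rho_X(\bar\pi)\le24\Gamma m$ inputs on average, so it is abandoned with probability at most $\frac12$. For the analysis, let every attempt run to its end, and put

$$\nu^\circ=\sum_j\frac{\delta_{u_j}}{Tm\,\bar\pi(u_j)}.$$

Then $\mathbf E\nu^\circ=\rho_X$. Given Steps 1 and 2, each $M_j$ is binomial with mean $T\bar\pi(u_j)\ge\Gamma$, so $\mathbf E(M_j+1)^{-1}\le1/(T\bar\pi(u_j))$. The mean result of an attempt is therefore at most $\rho_X$. The $i$th attempt is started with probability at most $2^{1-i}$, and the first claim follows.

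For the second claim we use Bernstein's inequality with intrinsic dimension in the following form. Let $Z_i$ be independent positive trace-class operators with $\|Z_i\|\le r$, and suppose that $Z=\sum_i\mathbf EZ_i$ has $\|Z\|\le2$. Then

$$\mathbb P\Big\{\Big\|\sum_iZ_i-Z\Big\|>\tfrac1{20}\Big\}\le c(1+\operatorname{tr}Z)e^{-1/(cr)}\tag{5}$$

with $c$ absolute. This follows from [18, Theorem 7.7.1], applied to finite-dimensional compressions with the variance bound $r(Z+e\otimes e)$, where $e$ is a unit vector.

Fix the score. Let $\tilde v=(G_v+\gamma I)^{-1/2}v$ and $V=\rho_X(\tilde v\otimes\tilde v)$, so that $V\preceq I$ and $\operatorname{tr}V\le500n$. Given the blocks $\mathbf x_1,\dots,\mathbf x_T$ of Step 2, the mean of $\nu^\circ(\tilde v\otimes\tilde v)$ is

$$Y=\frac1T\sum_{t=1}^T\int\frac{\pi(u,\mathbf x_t)}{\bar\pi(u)}\,\tilde v(u)\otimes\tilde v(u)\,d\rho_X(u).$$

Since $\pi/\bar\pi\le n/m$, the $T$ independent summands have norm at most $1/\Gamma$, and $\operatorname{tr}Y\le500n^2$. Also $\mathbf EY=V$.

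Given the blocks, $\nu^\circ(\tilde v\otimes\tilde v)$ is itself a sum of $Tm$ independent positive operators of norm at most $500/\Gamma$. Two applications of (5), and Chernoff's inequality for the counters, give

$$\|\nu^\circ(\tilde v\otimes\tilde v)-V\|\le0.1,\qquad0.9\,\nu^\circ\le\nu\le1.1\,\nu^\circ,$$

except with probability $cN^2e^{-\Gamma/c}$. These bounds imply $\|\nu(\tilde v\otimes\tilde v)-V\|\le0.21$, so $\nu$ is a $\gamma$-sketch. We sum over the $\Gamma$ attempts, add the probability $2^{-\Gamma}$ that all are abandoned, and take $c_0$ large. ■

We say that a call *fails* if it does not return the sketches claimed for it by Lemma III.1. Each construction below makes $O(\log^4N)$ calls and claims at most three sketches per call, so a failure occurs with probability at most $N^{-3}$. We write $\mathbf E'$ for expectation with the indicator that no call has failed so far.

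The next lemma is the usual halving of the regularization parameter, as in [3].

**Lemma III.2.** *Suppose that the inner products $\langle v(x),v(x')\rangle$ can be computed, and that $\|G_v\|\le N$, $\gamma\ge N^{-2}$, $\tau_{v,\gamma}\le3n$ and $\rho_X(\tau_{v,\gamma})\le4m$. Then, barring failure, $O(\log N)$ calls produce a $\gamma$-sketch $\xi$ of $v$ with $\mathbf E'\xi\le2\rho_X$. In the last call, $\tau_{v,\gamma}\le3n\bar\pi$.*

*Proof:* Start with the zero measure at the first level $2^i\gamma\ge3N$ with $i\ge1$, and halve the level repeatedly. If $\xi$ is a $2\gamma'$-sketch with $\gamma'\ge\gamma$, use the score

$$s(u)=\langle v(u),(\xi(v\otimes v)+2\gamma'I)^{-1}v(u)\rangle.$$

It is computed from inner products by the Woodbury identity, and $\frac25\tau_{v,\gamma'}\le s\le\frac43\tau_{v,\gamma'}$. Thus $\rho_X(s)\le11m$, and $n\bar\pi\ge\tau_{v,\gamma'}/3$ by (4). Lemma III.1 gives a $\gamma'$-sketch. ■

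This lemma does not apply to $u\mapsto K_u$, whose inner products are integrals against the unknown marginal. The rest of the section overcomes that difficulty.

Call $\lambda$ *admissible* if it satisfies (1), with the last condition omitted for PSD kernels. Every larger number is then admissible too. An output $\nu=\sum_j\omega_j\delta_{u_j}$ of the sampler is a *$\lambda$-dictionary* if

- it is a $\lambda^2$-sketch of $u\mapsto K_u$,
- it is an $n\lambda^2$-sketch of $b$, and
- $\nu(\ell_\lambda)\le3m$.

For a $\lambda$-dictionary define

$$\mathbf k(x)=\big(\sqrt{\omega_j}K(x,u_j)\big)_j,\qquad\Phi w=\langle\mathbf k(\cdot),w\rangle,\qquad\tau=\tau_{\mathbf k,\lambda^2}.$$

Then $C:=\Phi\Phi^*=\sum_j\omega_jK_{u_j}\otimes K_{u_j}$, $G_{\mathbf k}=\Phi^*\Phi$ and $|\mathbf k|^2\le48\Gamma$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\varphi_l:\sigma_l>\lambda\}$. By Assumption II.2,

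$$\|\Pi h\|_\infty^2\le\lambda^{-1}\|h\|^2,\qquad\|(I-\Pi)K_u\|_\infty\le1.\tag{6}$$

**Lemma III.3.** *For a $\lambda$-dictionary with $n\lambda\ge1$,*

$$\|(I-\Pi)\Phi w\|^2\le\tfrac32\lambda^2|w|^2,\qquad\tau\le3n,\qquad\rho_X(\tau)\le\tfrac43\nu(\ell_\lambda)\le4m.$$

*Proof:* The first bound follows from $C\preceq\frac54H+\frac14\lambda^2I$.

Let $a_-(x)$ be the part of $a(x)$ in the coordinates with $\sigma_l\le\lambda$. The Cauchy–Schwarz inequality and the sketch of $b$ give

$$|(I-\Pi)\Phi w(x)|^2\le|w|^2\langle a_-(x),\nu(b\otimes b)a_-(x)\rangle\le\big(\tfrac54\lambda+\tfrac14n\lambda^2\big)|w|^2\le\tfrac32n\lambda^2|w|^2.$$

Together with (6), this yields

$$\tau(x)=\sup_{w\ne0}\frac{|\Phi w(x)|^2}{\|\Phi w\|^2+\lambda^2|w|^2}\le\frac1\lambda+\frac32n\le3n.$$

Finally,

$$\rho_X(\tau)=\operatorname{tr}C(C+\lambda^2I)^{-1}=\sum_j\omega_j\langle K_{u_j},(C+\lambda^2I)^{-1}K_{u_j}\rangle\le\tfrac43\nu(\ell_\lambda).\qquad■$$

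Lemma III.2 therefore provides a $\lambda^2$-sketch $\xi$ of $\mathbf k$. We use it for a weighted coefficient regularization. For a function $h$, let

$$w_h=\arg\min_w\ \xi\big((h-\Phi w)^2\big)+\lambda^2|w|^2,$$

and define

$$Q(h,w)=\|h-\Phi w\|^2+\lambda^2|w|^2,\qquad\mathcal D_\lambda(h)=\min_g\ \|h-L_Kg\|^2+\lambda^2\|g\|^2 .$$

We have $\min_wQ(h,w)=\lambda^2\langle h,(C+\lambda^2I)^{-1}h\rangle$ and $\mathcal D_\lambda(h)=\lambda^2\langle h,(H+\lambda^2I)^{-1}h\rangle$. Hence

$$\tfrac45\mathcal D_\lambda(h)\le\min_wQ(h,w)\le\tfrac43\mathcal D_\lambda(h),\qquad\mathcal D_\lambda(K_u)=\lambda^2\ell_\lambda(u).\tag{7}$$

**Lemma III.4.** *For a fixed $\lambda$-dictionary with $n\lambda\ge1$ and a fixed $h$, we have $\mathbf E'Q(h,w_h)\le5\mathcal D_\lambda(h)$.*

*Proof:* Let $w^*$ minimize $Q(h,\cdot)$, and let $\widehat Q$ be the objective that defines $w_h$. Both are quadratic, and the Hessian of $Q$ is at most $\frac43$ times that of $\widehat Q$. So

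$$Q(h,w_h)-Q(h,w^*)\le\tfrac43\big(\widehat Q(w^*)-\widehat Q(w_h)\big)\le\tfrac43\widehat Q(w^*).$$

Since $\mathbf E'\widehat Q(w^*)\le2Q(h,w^*)$, the claim follows from (7). ■

Our score regresses a candidate column $K_u$ on the dictionary and tests the residual on the current block. Sampling by residuals goes back to [19]. The new difficulty is that a typical block may miss the residual entirely, while a rare block sees a very large value. The following lemma shows that truncating the acceptance probability at one loses only a constant factor. It is here that the number of pairs $nm$ enters.

**Lemma III.5.** *Let $\nu$ be a $\lambda$-dictionary, with $n\lambda\ge1$ and $nm\lambda^2\ge1$. For any $u$ and any vector $w$, put $R=K_u-\Phi w$ and*

$$s=|w|^2+\frac1{m\lambda^2}\sum_{i=1}^mR(x_i)^2.\tag{8}$$

*Then $\mathbf E_{\mathbf x}\min\{n,s\}\ge\ell_\lambda(u)/125$.*

*Proof:* Let $t=\lambda^{-2}Q(K_u,w)$ and $t_0=\min\{t,1/\lambda\}\le n$. By (3) and (7), $t_0\ge\frac45\ell_\lambda(u)$. It is enough to prove the lower bound $t_0/100$. This is immediate if $|w|^2\ge t_0/100$, so assume the contrary.

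Write $R=R_1-R_2$, where

$$R_1=\Pi R+(I-\Pi)K_u,\qquad R_2=(I-\Pi)\Phi w.$$

Let $U_k=(m\lambda^2)^{-1}\sum_iR_k(x_i)^2$ for $k=1,2$. Lemma III.3 gives $\mathbf EU_2\le0.015\,t_0$. Since $0.99\lambda^2t\le\|R\|^2\le\lambda^2t$, the triangle inequality gives $t/2\le\mathbf EU_1\le2t$.

By (6), $\|R_1\|_\infty^2\le2(1+\lambda t)$. Using $2t\le2n\lambda t$ and $(m\lambda^2)^{-1}\le n$, we obtain

$$\mathbf EU_1^2\le\Big(\mathbf EU_1+\frac{\|R_1\|_\infty^2}{m\lambda^2}\Big)\mathbf EU_1\le n(2+4\lambda t)\,\mathbf EU_1.$$

By the Cauchy–Schwarz inequality,

$$\mathbf E\min\{n,U_1\}\ge\mathbf E\frac{nU_1}{n+U_1}\ge\frac{n(\mathbf EU_1)^2}{n\mathbf EU_1+\mathbf EU_1^2}\ge\frac{t}{2(3+4\lambda t)}\ge\frac{t_0}{14}.$$

Finally, $R^2\ge\frac12R_1^2-R_2^2$, so $\min\{n,s\}\ge\frac12\min\{n,U_1\}-U_2$. The mean of the right side is at least $(\frac1{28}-0.015)t_0\ge t_0/100$. ■

**Proposition III.1.** *Under Assumption II.2, let $\lambda$ be admissible. Barring failure, a $\lambda$-dictionary $\nu$ with $\mathbf E'\nu\le2\rho_X$ is obtained from $O(n\log^5N)$ inputs with memory $O(m\log^2N)$.*

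*Proof:* The zero measure is a dictionary at every level at least $2$. Note that a $1$-sketch of the scalar map $\sqrt{\ell_\lambda}$ satisfies $\nu(\ell_\lambda)\le\frac52m+\frac14\le3m$, and that the leverage function of this map is at most $\ell_\lambda$. So a call that satisfies the mean condition of Lemma III.1 returns a $\lambda$-dictionary as soon as

$$\max\{\ell_\lambda,\ \tau_{b,n\lambda^2}\}\le500\,n\bar\pi.\tag{9}$$

For a general kernel it suffices to pass from level $2\lambda$ to an admissible level $\lambda$, and to do this $O(\log N)$ times. Take a $2\lambda$-dictionary. In each attempt construct a fresh $\xi$, and use the score (8) at level $2\lambda$ with $w=w_{K_u}$. Its mean over the block is $Q(K_u,w)/(2\lambda)^2$. Lemma III.4 and (3) give

$$\mathbf E\min\{n,s\}\le5\rho_X(\ell_{2\lambda})+nN^{-3}\le11m.$$

Whatever $\xi$ is, Lemma III.5 and (4) give $\ell_\lambda\le4\ell_{2\lambda}\le500n\bar\pi$. Also $\tau_{b,n\lambda^2}\le(n\lambda^2)^{-1}\le m\le n\bar\pi$. Thus (9) holds.

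For a PSD kernel apply Lemma III.2 to $v=b$ and $\gamma=\lambda$. This is allowed because $\tau_{b,\lambda}\le n$ and $\rho_X(\tau_{b,\lambda})=\mathcal N(\lambda)\le m$. The last call satisfies (9), since $\ell_\lambda\le2\tau_{b,\lambda}$ and $\tau_{b,n\lambda^2}\le\tau_{b,\lambda}$.

Steps 2 and 3 of an attempt read $O(n\log N)$ inputs. Lemma III.2 therefore reads $O(n\log^3N)$ inputs, one halving above reads $O(n\log^4N)$, and the whole construction reads $O(n\log^5N)$. At any time we store a bounded number of blocks and measures. Each measure has $O(m\log N)$ atoms, with counters of $O(\log N)$ bits. ■

Theorem II.2 is contained in this proposition.

## IV. Error bounds for the estimators

Fix a $\lambda$-dictionary with $\lambda$ admissible, and a $\lambda^2$-sketch $\xi$ of $\mathbf k$. Put

$$A=\Phi^*\Phi+\lambda^2I,\qquad P=\xi(\mathbf k\otimes\mathbf k)+\lambda^2I.$$

Then $\frac34A\preceq P\preceq\frac54A$. The matrix $P$ need not be stored, because it can be recomputed from the stored inputs. We write $|w|_A^2=\langle w,Aw\rangle$, and likewise for other matrices.

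Let $(x,z)$ be a random pair with $x\sim\rho_X$ and $\mathbf E(z|x)=h(x)$, and let $r$ be a fixed vector. Starting from $w=0$, make $\Gamma n$ steps with independent copies of $(x,z)$:

$$w\leftarrow w-\eta P^{-1}\big\{(\Phi w(x)-z)\mathbf k(x)+\lambda^2w-r\big\},\qquad\eta=\frac1{10n}.\tag{10}$$

**Lemma IV.1.** *Let $w^*=A^{-1}(\Phi^*h+r)$ and $\Delta=\mathbf E\big[\tau(x)(\Phi w^*(x)-z)^2\big]$. The last iterate of (10) satisfies*

$$\mathbf E\|\Phi w-\Phi w^*\|^2\le N^{-3}|w^*|_A^2+\Delta/n.$$

*Proof:* Let $e=w-w^*$. The expression in braces is $Ae+\zeta$, where $\zeta$ has conditional mean zero. By Lemma III.3,

$$\mathbf E|\zeta|_{P^{-1}}^2\le\tfrac43\mathbf E\big[\tau(x)(\Phi w(x)-z)^2\big]\le8n|e|_A^2+\tfrac83\Delta.$$

Also $|Ae|_{P^{-1}}^2\le\frac43|e|_A^2$ and $\eta(\frac43+8n)\le1$. Given $e$, the next error $e^+$ therefore satisfies

$$\mathbf E|e^+|_P^2\le|e|_P^2-\eta|e|_A^2+\tfrac83\eta^2\Delta\le\big(1-\tfrac45\eta\big)|e|_P^2+\tfrac83\eta^2\Delta.$$

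Iterate this inequality and use $\|\Phi e\|^2\le\frac43|e|_P^2$. ■

A *stored function* is a sum of at most two expansions $\Phi w$, formed with $K$ or with its transpose. The transpose also satisfies Assumption II.2 and has the same $\mathcal N$. For $\beta>1$, put $g_*=\sum_l\sigma_l^{\beta-1}g_l\psi_l$, so that $f_\rho=L_Kg_*$ and $\|g_*\|\le1$.

**Lemma IV.2.** *Under Assumptions II.1–II.3, let $\lambda$ be admissible. Each of the following operations uses a fresh $\lambda$-dictionary and $O(n\log^5N)$ observations. The implied constants are absolute.*

*(a) From a stored $F$ one obtains $f=F+\Phi w$ with*
$$\mathbf E'\|f-f_\rho\|^2\lesssim\mathcal D_\lambda(f_\rho-F)+\mathcal N(\lambda)/n.$$

*(b) From a stored $g$ one obtains $F=\Phi w$ with*
$$\mathbf E'\|F-L_Kg\|^2\lesssim(\lambda^2+n^{-1})\|g\|^2.$$

*(c) If $1<\beta\le2$, from a stored $f$ one obtains a stored $g$ with*
$$\mathbf E'\|g-g_*\|^2\lesssim\lambda^{2\beta-2}+\lambda^{-2}\big(\|f-f_\rho\|^2+\Gamma/n\big).$$

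*Proof:* (a) Run (10) with $z=y-F(x)$ and $r=0$, so that $h=f_\rho-F$. Then $w^*$ minimizes $Q(h,\cdot)$, and $\|\Phi w^*-h\|^2\le\frac43\mathcal D_\lambda(h)$ by (7). The conditional variance of $z$ is at most one, so Lemma III.3 gives

$$\Delta\le\tfrac43\nu(\ell_\lambda)+4n\mathcal D_\lambda(h).$$

Moreover, $\mathbf E'\nu(\ell_\lambda)\le4\mathcal N(\lambda)$ and $|w^*|_A^2\le\|h\|^2\le2N^2\mathcal D_\lambda(h)$. Apply Lemma IV.1.

(b) After constructing $\nu$ and $\xi$, read $n$ further inputs $u_i'$ and let $h=\frac1n\sum_ig(u_i')K_{u_i'}$. Only the values of $h$ at the atoms of $\xi$ are accumulated. Put $F=\Phi w_h$. We have

$$\mathbf E\|h-L_Kg\|^2\le\|g\|^2/n,\qquad\mathcal D_\lambda(h)\le\|h-L_Kg\|^2+\lambda^2\|g\|^2.$$

Since $h$ is independent of $(\nu,\xi)$, Lemma III.4 gives the claim.

(c) Use a dictionary $\sum_j\omega_j\delta_{x_j}$ for the transposed kernel. Then $\Phi^*g_*=(\sqrt{\omega_j}f_\rho(x_j))_j$. Run (10) with $z=0$ and $r=(\sqrt{\omega_j}f(x_j))_j$, and put $g=\Phi w$.

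The vector $d=r-\Phi^*g_*$ has $\mathbf E'|d|^2\le2\|f-f_\rho\|^2$, and

$$\Phi w^*-g_*=-\lambda^2(C+\lambda^2I)^{-1}g_*+\Phi A^{-1}d.$$

The second term has norm at most $|d|/\lambda$. The squared norm of the first is at most

$$\lambda^2\langle g_*,(C+\lambda^2I)^{-1}g_*\rangle\le\frac43\sum_l\frac{\lambda^2\sigma_l^{2\beta-2}}{\sigma_l^2+\lambda^2}g_l^2\le\frac43\lambda^{2\beta-2}.$$

Since $\tau\le\min\{3n,48\Gamma\lambda^{-2}\}$, we have

$$\Delta\le6n\|\Phi w^*-g_*\|^2+96\Gamma\lambda^{-2}.$$

Finally, $|w^*|_A^2\le2+2\lambda^{-2}|d|^2$. Apply Lemma IV.1, noting that $N^{-3}\le\lambda^{2\beta-2}$. ■

**Proposition IV.1.** *Under Assumptions II.1–II.3, let $\lambda\le1$ be admissible. There is a learner with memory $O(m\log^3N)$ that reads $O(n\log^6N)$ observations and has expected squared error*

$$\lesssim\begin{cases}\lambda^{2\beta}+\mathcal N(\lambda)/n&\text{if }0<\beta\le1,\\ \lambda^2+\mathcal N(\lambda^{1/\beta})/n&\text{if }1<\beta\le2\text{ and }n\lambda^2\ge\Gamma.\end{cases}$$

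*Proof:* We first use exact arithmetic and the expectation $\mathbf E'$. For $\beta\le1$, apply (a) with $F=0$ and note that $\mathcal D_\lambda(f_\rho)\le\lambda^{2\beta}$.

For $\beta>1$, let $\lambda_1=\lambda^{1/\beta}\ge\lambda$, and let $\Theta\ge1$ be a constant. One round improves the current estimate $f$ in three steps:

1. Apply (c) at level $\Theta\lambda_1$ to obtain $g$.
2. Apply (b) at level $\lambda$ to obtain $F$.
3. Apply (a) at level $\lambda_1$ to obtain $f^+$.

Put $E=\mathbf E'\|f-f_\rho\|^2$ and $E_g=\mathbf E'\|g-g_*\|^2$. The first two steps give

$$\lambda_1^2E_g\lesssim\Theta^2\lambda^2+\Theta^{-2}E,\qquad\mathbf E'\|F-L_Kg\|^2\lesssim\lambda^2+\lambda_1^2E_g.$$

By its definition, $\mathcal D_{\lambda_1}(f_\rho-F)\le\|L_Kg-F\|^2+\lambda_1^2\|g_*-g\|^2$. Hence, with an absolute constant $c\ge1$,

$$\mathbf E'\|f^+-f_\rho\|^2\le c\big(\Theta^{-2}E+\Theta^2\lambda^2+\mathcal N(\lambda_1)/n\big).$$

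Take $\Theta^2=2c$ and run $\lceil2\log_2N\rceil$ rounds from $f=0$. This gives the stated bound. Each $f^+$ is a sum of two expansions, and older expansions are erased.

It remains to count bits. The measures are stored exactly and do not depend on the coefficient vectors. Given the measures and the data, each operation is affine in those vectors. Barring failure, a step of (10) is nonexpansive in $|\cdot|_P$, because $\eta(4n+1)\le1$.

As $\lambda\ge1/N$, one operation thus enlarges magnitudes and rounding errors by a factor of at most $N^{O(1)}$. There are $O(\log N)$ operations, so numbers with $O(\log^2N)$ bits reproduce the exact output to within $1/N$. Only $O(m\log N)$ numbers are stored at a time.

The learner clips its output to $[-1,1]$, and returns zero in case of overflow. Failures and rounding then add $O(N^{-2})$ to the bound, which is absorbed because $\lambda\ge1/N$. ■

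## V. Lower bounds

In this section $X$ is finite, $y\in\{-1,1\}$ and $1\le S\le N$. A learner with memory $S$ has at most $e^B$ states, where $B=S\log(2|X|+2)$. Assumption II.4 holds whenever $\sum_l\sigma_l^\alpha\le1$.

**Proposition V.1.** *For $0<\alpha\le1$ and $0<\beta\le2$,*

$$\mathcal R_+(N,S)\gtrsim N^{-\frac{2\beta}{2\beta+\alpha}}+(S\log N)^{-\frac{2\min\{\beta,1\}}{\alpha}}.$$

*Proof:* Let $\varepsilon$ be uniform on $\{-1,1\}^d$. Take $X=\{1,\dots,d\}$ with the uniform marginal, and

$$\sigma=d^{-1/\alpha},\qquad K(x,u)=\sigma d\,\mathbf 1_{x=u},\qquad f_\rho(x)=\tfrac12\sigma^\beta\varepsilon_x.$$

Then $L_K=\sigma I$ and all four assumptions hold. Estimate $\varepsilon_x$ by the sign of $F(x)$. Each wrong sign contributes at least $\sigma^{2\beta}/(4d)$ to the error.

Two streams whose parameters differ in one sign have Kullback–Leibler divergence at most $N\sigma^{2\beta}/d$. For $d=\lceil N^{\alpha/(2\beta+\alpha)}\rceil$ this is at most one. By Pinsker's inequality each sign is then wrong with probability at least $\frac18$, which gives the classical first term.

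Next take $d=\lceil20S\log N\rceil$, so that $d\ge8B$ whenever $|X|\le2d$. The estimated sign vector $\hat\varepsilon$ takes at most $e^B$ values. The maximal inequality for Rademacher sums gives

$$\mathbf E\langle\varepsilon,\hat\varepsilon\rangle\le\sqrt{2dB}\le d/2.\tag{11}$$

So at least $d/4$ signs are wrong on average. This gives the second term for $\beta\le1$.

For $\beta>1$ we place the signs in the marginal. Keep this $d$, and let $X=\{1,\dots,d\}\times\{-1,1\}$, $\sigma=(2d)^{-1/\alpha}$ and $\kappa=2^{-1/\alpha}/3$. Define

$$K(x,u)=\kappa(1+2d\sigma\mathbf 1_{x=u}),\qquad\rho_X(\{x\})=\frac{q(x)}{2d},\qquad q(i,t)=1+\frac{t\varepsilon_i}2.$$

This kernel is PSD and bounded by one, so Assumption II.2 holds. We have $L_Kg=\kappa(\rho_X(g)+\sigma qg)$. Thus one eigenvalue is at most $3\kappa$ and the others are at most $3\kappa\sigma$, which gives $\sum_l\sigma_l^\alpha\le1$.

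The function $f_\rho=L_K^2\mathbf 1$ is bounded by one and satisfies Assumption II.3 for every $\beta\le2$. It equals a constant plus $\kappa^2(\sigma q+\sigma^2q^2)$, so

$$f_\rho(i,1)-f_\rho(i,-1)=\kappa^2(\sigma+2\sigma^2)\varepsilon_i.$$

Estimate $\varepsilon_i$ by the sign of $F(i,1)-F(i,-1)$. A wrong sign costs at least $\kappa^4\sigma^2/(8d)$. By (11), the expected error is $\gtrsim d^{-2/\alpha}$. ■

The next lemma is a one-pass variant of the needle lower bound of Lovett and Zhang [15]. The use of random intervals containing one planted observation each is their idea, and the Hellinger step is in the spirit of [20]. We give a proof because we need labelled observations and a nonuniform background.

**Lemma V.1.** *Let $\mu$ and $\mu_z$ be distributions on a finite set, where $z$ is a random parameter with finitely many values and $\mathbf E\mu_z\le2\mu$. Consider a learner with at most $e^B$ states. Let $\mathsf P$ and $\mathsf P_z$ be the laws of its state after $N$ independent observations from $\mu$ and from $(1-p)\mu+p\mu_z$, respectively. Then their total variation distance satisfies*

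$$\mathbf E\,\mathrm{TV}(\mathsf P_z,\mathsf P)\le10\delta+3\sqrt\delta,\qquad\delta=B\big(p+2Np^2\log_2(2N)\big).$$

*Proof:* Append ignored observations so that the length $N'<2N$ is a power of two. In the second stream, mark each time independently with probability $p$, and draw the marked observations from $\mu_z$.

Bisect the time axis recursively until each interval contains at most one mark. A proper dyadic interval $J$ can be a marked member of this partition only if both $J$ and its sibling contain marks. This has probability at most $(p|J|)^2$. Summing over the lengths, and adding the case of no bisection, gives

$$\mathbf E\sum_{J\text{ marked}}|J|^{-1}\le p+N'p^2\log_2N'\le\delta/B.\tag{12}$$

Condition on the partition and on which intervals are marked. Moving a mark inside its interval changes neither the partition nor the probability of the configuration. The marks are therefore independent and uniform in their intervals.

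The states at the ends of the intervals form a Markov chain, with transitions $\mathsf Q_J$ for the first stream and $\mathsf Q_J^z$ for the second. These agree when $J$ is unmarked.

Fix a marked $J$ and the state at its start. In the first stream let $Z_t$, $t\in J$, be the observations, and let $W$ be the state at the end of $J$. By independence, the mutual informations satisfy $\sum_{t\in J}\mathrm I(Z_t;W)\le B$. The law $\mathsf Q_J^z$ is the average of the laws of $W$ given $Z_t=\zeta$, over uniform $t\in J$ and $\zeta\sim\mu_z$. Convexity and $\mathbf E\mu_z\le2\mu$ yield

$$\mathbf E_z\mathrm{KL}(\mathsf Q_J^z\,\|\,\mathsf Q_J)\le2B/|J|.$$

Hence $h_J=1-\sum\sqrt{\mathsf Q_J^z\mathsf Q_J}$, the sum being over the end states, satisfies $\mathbf E_zh_J\le B/|J|$ for every starting state.

Now run the first chain, which is independent of $z$. Let $(1+\chi_J)^2$, with $\chi_J\ge-1$, be the ratio $\mathsf Q_J^z/\mathsf Q_J$ at the realized transition. Given $z$ and the past, $\chi_J$ has mean $-h_J$ and second moment $2h_J$. Averaging also over $z$ and the partition, we obtain from (12) and the orthogonality of martingale differences that

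$$\mathbf E\sum_J\chi_J^2\le2\delta,\qquad\mathbf E\Big|\sum_J\chi_J\Big|\le\delta+\sqrt{2\delta}.$$

The likelihood ratio $\Lambda=\prod_J(1+\chi_J)^2$ of the two chains satisfies

$$(1-\Lambda)_+\le2\Big|\sum_J\chi_J\Big|+4\sum_J\chi_J^2.$$

This is trivial if some $\chi_J<-\frac12$. Otherwise it follows from $\log(1+t)\ge t-t^2$. Since $\mathbf E\,\mathrm{TV}(\mathsf P_z,\mathsf P)\le\mathbf E(1-\Lambda)_+$, the lemma follows. ■

**Proposition V.2.** *If $2\beta+\alpha\ge1$, then $\mathcal R(N,S)\gtrsim(NS\log^2N)^{-\beta}$. The same bound holds in the setting of Theorem II.3. In both cases it holds for a symmetric kernel with values in $\{0,1\}$.*

*Proof:* Let $d=N^4$, $X=\{1,\dots,d\}\times\{-1,1\}$, and

$$K\big((i,t),(i',t')\big)=\mathbf 1_{i=i',\ t\ne t'}.$$

Then $B\le5S\log N$. Put $p=c_1(NS)^{-1/2}/\log N$, with an absolute constant $c_1$ so small that $10\delta+3\sqrt\delta\le\frac18$ in Lemma V.1. Let

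$$k=\lfloor p^{-\alpha}/2\rfloor,\qquad\vartheta^2=\min\Big\{1,\frac{(p/2)^{2\beta}}{kp}\Big\}.$$

In the setting of Theorem II.3 take $k=1$ instead. In both cases $kp\le\frac12$.

Choose uniformly at random distinct indices $i_1,\dots,i_k$, signs $\varepsilon_1,\dots,\varepsilon_k$, and a sign $t_i$ for every other index $i$. These choices define $\rho$ as follows.

- For each $j$, with probability $p$, the input is $(i_j,t)$ with a fair sign $t$, and the output has mean $\varepsilon_j\vartheta$.
- With the remaining probability, the input is $(i,t_i)$ with $i$ uniform among the other indices, and the output is a fair sign. We call these observations the background.

The partner $(i,-t_i)$ of a background input has measure zero. So $L_K$ has exactly $2k$ nonzero singular values, all equal to $p/2$. Its singular functions are $\sqrt{2/p}$ times the indicators of the points $(i_j,\pm1)$, and Assumption II.2 holds.

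Assumption II.3 holds because $\|f_\rho\|^2=kp\vartheta^2\le(p/2)^{2\beta}$. With the first choice of $k$ we have $2k(p/2)^\alpha\le1$, so Assumption II.4 holds. With $k=1$ the rank is two.

Compare this with an ideal experiment, in which the $i_j$ are independent and the background observations are independent and uniform on $X\times\{-1,1\}$. Condition on the mixture components of all observations, and on the event that the $i_j$ and the observed background indices are all distinct. The joint law of $(i_j,\varepsilon_j)_j$ and the stream is then the same in both experiments. Their total variation distance is therefore $O((N+k)^2/d)$, which is at most $\frac18$ for large $N$.

In the ideal experiment fix $j$, condition on the other $k-1$ pairs, and put $z=(i_j,\varepsilon_j)$. The observations are independent with law $(1-p)\mu+p\mu_z$. Here $\mathbf E\mu_z$ is the uniform law, and $\mu$ is at least half the uniform law. So Lemma V.1 applies.

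Under $\mathsf P$ the output $F$ is independent of $z$, and the event $\varepsilon_jF(i_j,1)\le0$ has probability at least $\frac12$. In the true experiment its probability is therefore at least $\frac14$. On this event the point $(i_j,1)$ contributes at least $p\vartheta^2/2$ to the error. Summing over $j$ gives

$$\mathbf E\|F-f_\rho\|^2\ge\tfrac18kp\vartheta^2=\tfrac18\min\{kp,(p/2)^{2\beta}\}.$$

With the first choice of $k$, we have $kp\ge p^{1-\alpha}/4\ge p^{2\beta}/4$. With $k=1$ and $\beta=\frac12$, we have $kp=p^{2\beta}$. In both cases the error averaged over $\rho$ is $\gtrsim p^{2\beta}$, and so is the error for some $\rho$. ■

## VI. Learning rates with bounded memory

*Proof of Theorem II.1.* The lower bounds follow from Propositions V.1 and V.2, since $\mathcal R\ge\mathcal R_+$.

For the upper bounds take

$$n=\Big\lfloor\frac N{c\log^6N}\Big\rfloor,\qquad m=\min\Big\{n,\Big\lfloor\frac S{c\log^3N}\Big\rfloor\Big\},$$

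with $c$ so large that the learner of Proposition IV.1 uses at most $N$ observations and memory $S$. If $m=0$, then $S<c\log^3N$ and the estimator $F=0$ satisfies the claimed bounds. Otherwise $n\approx N$ and $m\approx S$.

When $0<\beta\le1$, choose

$$\lambda=\max\big\{n^{-\frac1{2\beta+\alpha}},\ m^{-\frac1\alpha},\ (nm)^{-\frac12}\big\},$$

omitting the last entry for PSD kernels. This level is admissible because $2\beta+\alpha\ge1$. Moreover $\mathcal N(\lambda)/n\le\lambda^{2\beta}$. By Proposition IV.1 the error is $\lesssim\lambda^{2\beta}$, as required.

When $1<\beta\le2$, choose

$$\lambda^2=\max\big\{\Gamma n^{-\frac{2\beta}{2\beta+\alpha}},\ m^{-\frac2\alpha}\big\}.$$

For large $N$ this level is admissible and at most one, and $n\lambda^2\ge\Gamma$. Also $\mathcal N(\lambda^{1/\beta})/n\le n^{-2\beta/(2\beta+\alpha)}$. By Proposition IV.1 the error is $\lesssim\lambda^2$, which completes the proof. ■

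*Proof of Theorem II.3.* The lower bound is in Proposition V.2. Choose $n$ and $m$ as above. The condition on $S$ ensures that $m\ge2\ge\mathcal N(\lambda)$ for all $\lambda$. Apply Proposition IV.1 with $\lambda=1/n$ for PSD kernels, and with $\lambda=(nm)^{-1/2}$ for general kernels. The resulting errors are $O(1/n)$ and $O((nm)^{-1/2})$, respectively. ■
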